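# The Saddle-Escape Capacity of Over-the-Air Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air principal component analysis (AirPCA), a server learns the leading eigenvectors of a distributed $D\times D$ covariance matrix from analog matrix–vector products corrupted by channel noise. This paper determines the minimum latency of the task, including its leading constant, over all adaptive algorithms and power-control rules. The result holds for every regular bulk spectrum with finitely many distinct outliers. As $D\to\infty$, excess error $\varepsilon$ is attainable with $N$ rounds and energy $E$ above the threshold $2N\,C((E-V/\varepsilon)/N)=\log D$, and the success probability vanishes below it. Here $V$ is explicit, and the *saddle-escape capacity* $C$ is obtained by water-filling on the complex plane. It equals Shannon's formula for a flat bulk and tends to the Lanczos exponent as the noise vanishes. For a Marchenko–Pastur bulk with eigengap $\Delta$, power of order $\log^2(1/\Delta)$ is necessary and sufficient for the accelerated exponent $\sqrt\Delta$, whereas stationary gradient and heavy-ball recursions need power at least of order $\Delta^{-1/2}$.

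## I. Introduction

Over-the-air aggregation lets a server multiply a vector by a covariance matrix that is spread over many devices, in a time independent of their number. The price is channel noise. Zhang, Zhu, Wang, Lau and Huang [1] built AirPCA on this operation. They observed that noise helps gradient descent leave saddle points, and proposed to save power near saddles and spend it elsewhere. Their analysis bounds the descent speed of one algorithm. It leaves open how fast PCA can be performed at a given power, and how that power should be spent.

Earlier work gives partial answers. The noisy power method [2] and its accelerated version [3] tolerate adversarial perturbations of the order of the eigengap $\Delta$. Here that requires power of order $\Delta^{-2}$. Lower bounds are known up to constant factors for exact products [4], [5], and up to a $\log\log D$ factor for the rounds needed with noisy linear measurements [6]. The tradeoff between speed and noise has been studied for stationary momentum methods [7], [8]. Yarotsky [9] identified stationary long-memory methods with contours in the complex plane and showed that corners accelerate stochastic gradient descent. Limits for convex over-the-air optimization appear in [10]. These results do not determine the optimal latency for a given spectrum and power.

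The contributions of this paper are as follows.

- **Exact latency law.** We prove a speed limit in the saddle region and an energy bound in the optimum region, both for arbitrary adaptive schemes. One scheme attains both. The key step is a rank-one correspondence between causal iterations and level curves of polynomials.
- **Evaluation of the capacity.** We solve the resulting extremal problem by water-filling. We evaluate it within one logarithm for every bulk whose support is an interval, and with the sharp constant at a square-root edge.
- **Optimal power control.** Saving power in the saddle region and spending the savings in one shot per component is asymptotically optimal. This supports the principle proposed in [1]. The gain comes from the concavity of $C$, since added noise never helps an optimal scheme.

Several tools are borrowed. Lemma 1 adapts the adaptive-to-Krylov reduction of Chewi et al. [11]. Green functions are the classical description of noiseless Krylov rates [12]. Normal matrices have long been used to build low-noise digital filters [13]. The reflection argument in Appendix D comes from the theory of partial balayage [14].

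Section II describes the system and Section III states its limits. Section IV treats filter design and power control, and Section V concludes. Proofs are in the Appendix.

## II. Over-the-Air PCA System

### A. Over-the-Air Aggregation

Device $k$ holds a local covariance matrix $R_k$, and $R=\frac1K\sum_{k=1}^KR_k$. The server broadcasts a unit vector $w$ and a receive power $P^{\rm rx}$. The devices transmit $R_kw/\nu$ simultaneously with channel inversion, where $\nu$ is a fixed normalization as in [1]. The server obtains $Rw$ plus white Gaussian noise of variance $\nu^2\sigma^2/(K^2P^{\rm rx})$ per entry.

Define the *probe* $v=(K^2P^{\rm rx}/(D\nu^2\sigma^2))^{1/2}w$. After rescaling, the *response* is
$$y=Rv+z,\qquad z\sim\mathcal N(0,I/D),\tag{1}$$
and the transmit energy is proportional to $\|v\|^2$. We call $\|v\|^2$ the energy of the probe, and energy per round the power. All devices are active, so there is no truncation noise.

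### B. Distributed PCA Problem and Schemes

For $W\in\mathbb R^{D\times d}$ with orthonormal columns, the PCA error is $F(W)=\operatorname{tr}R-\operatorname{tr}W^TRW$. Its minimum is $F^\star$.

An *$(N,E)$-scheme* runs for $N$ rounds and sends up to $M=D^{o(1)}$ probes per round, each with independent noise. Its total energy is at most $E$. The probes and the output $W$ are arbitrary measurable functions of the responses from earlier rounds and of private randomness. The scheme *succeeds* if $F(W)-F^\star\le\varepsilon$.

The gradient used in [1] can be computed from $RW$. Thus gradient, power and Krylov iterations can all be run, with any step-size and power-control rule.

## III. Convergence Limits for AirPCA

### A. Definitions and Assumptions

Logarithms are natural, $d$ is fixed, and $D\to\infty$. Write $R=O\Lambda O^T$, with eigenvalues $\ell_1\ge\dots\ge\ell_D$ and eigenvectors $u_1,\dots,u_D$.

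**Assumption 1 (Regular Spectrum).** The eigenvalues are deterministic and $O$ is Haar distributed. There are a probability measure $\mu$ whose support $S$ is a finite union of compact intervals and points, numbers $\lambda_1>\dots>\lambda_d>\max S$, and a constant $c_0>0$ such that:

1. $\mu([x-r,x+r])\ge c_0r^{1/c_0}$ for $x\in S$ and $0<r\le1$.
2. $|\ell_i-\lambda_i|\le D^{-c_0}$ for $i\le d$.
3. The remaining eigenvalues lie in the set $S_D$ obtained by extending each nondegenerate interval of $S$ by $D^{-c_0}$ at both ends. Their empirical law $\mu_D$ is within Kolmogorov distance $D^{-c_0}$ of $\mu$.

Gaussian sample covariance matrices with fixed aspect ratio and distinct, uniformly oriented supercritical spikes satisfy these conditions with probability tending to one [15]. The results apply to them after conditioning on the eigenvalues.

Put $\lambda=\lambda_d$, $\Delta=\lambda-\max S$, and
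$$U(w)=\int\frac{d\mu(x)}{|w-x|^2}\quad(w\in\mathbb C\setminus S),\qquad m_i=\int\frac{d\mu(x)}{\lambda_i-x},\qquad V=\Big(\sum_{i=1}^d\sqrt{m_i}\Big)^2.$$

A compact set $\Gamma\subset\mathbb C$ is *admissible* if it is symmetric about the real axis, contains $S$ in its interior, and has a connected complement containing $\lambda$. Let $g_\Gamma$ be the Green function of the complement with pole at infinity, extended subharmonically to $\mathbb C$. Let $\omega_\Gamma=\nabla^2g_\Gamma/2\pi$ be the equilibrium measure, which is also harmonic measure from infinity.

**Definition 1 (Saddle-Escape Capacity).** The power of $\Gamma$ is $\mathcal P(\Gamma)=\int U\,d\omega_\Gamma$. For $P\ge0$,
$$C(P)=\sup\{t\,g_\Gamma(\lambda):\ \Gamma\text{ admissible},\ 0\le t\le1,\ t\,\mathcal P(\Gamma)\le P\}.\tag{2}$$
Set $C(P)=0$ for $P<0$.

Theorems 4 and 5 below, whose proofs use only potential theory, show that $C$ is concave, nondecreasing and continuous on $[0,\infty)$, with $C(0)=0$.

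### B. Limits in Different Regions

For $i\le d$, let $E_i=\sum_v\langle u_i,v\rangle^2$, summed over all probes. Let $E_0$ be the rest of the energy spent.

*1) The saddle region.* Saddles of $F$ are subspaces that miss a leading eigenvector. The first result limits how fast the squared overlap with $u_d$ can grow from its initial order $1/D$.

**Theorem 1 (Escape Speed).** For every scheme with $N=\Theta(\log D)$ and $E=O(\log D)$, with probability tending to one,
$$\max\{E_d,\|W^Tu_d\|^2\}\le D^{-1+o(1)}\exp\big(2N\,C(E_0/N)\big).$$

*Proof.* See Appendix B.

*2) The optimum region.* Accuracy is paid for by the other part of the energy.

**Theorem 2 (Cost of Accuracy).** Under the same conditions, let $\varepsilon\to0$. Outside an event of vanishing probability, success implies $\sum_{i=1}^dm_i/E_i\le(1+o(1))\varepsilon$, and hence $\sum_{i=1}^dE_i\ge(1-o(1))V/\varepsilon$.

*Proof.* See Appendix B.

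*3) Optimal latency.* The two bounds can be attained together. This is the main result.

**Theorem 3 (Latency–Energy–Accuracy Law).** Let $\varepsilon\to0$ with $1/\varepsilon=O(\log D)$, and suppose that
$$\frac N{\log D}\to\theta\in(0,\infty),\qquad\frac{E-V/\varepsilon}N\to P\in\mathbb R.$$
If $2\theta C(P)>1$, some $(N,E)$-scheme with one probe per round succeeds with probability tending to one. If $2\theta C(P)<1$, the success probability of every $(N,E)$-scheme tends to zero.

*Proof.* See Appendix C.

The scheme is designed from $\mu$ and $\lambda_1,\dots,\lambda_d$. The converse holds even if all eigenvalues are known. To leading order, parallel probes do not help, and escaping in all $d$ directions costs no more than escaping in the weakest one.

## IV. Optimal Filtering and Power Control

### A. Water-Filling on the Complex Plane

Since $g_\Gamma$ vanishes near $S$ and $U=O(|w|^{-2})$ at infinity, Green's identity gives
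$$\mathcal P(\Gamma)=\frac1{2\pi}\int g_\Gamma\,\nabla^2U\,dA,\qquad\nabla^2U(w)=4\int\frac{d\mu(x)}{|w-x|^4}.\tag{3}$$

Call a real polynomial $p$ with $\max_S|p|<1$ a *filter*. Define its energy by
$$\mathcal E(p)=\frac1{2\pi}\int\log^+|p|\,\nabla^2U\,dA=\frac1{2\pi}\int_0^{2\pi}\sum_{w:\,p(w)=e^{i\vartheta}}U(w)\,d\vartheta.\tag{4}$$
The second equality holds because $\log^+|p|$ is the average of $\log|p-e^{i\vartheta}|$. The set $\{|p|\le1\}$ has Green function $\log^+|p|/\deg p$. Taking $t=\deg p/N$ in (2) therefore yields
$$\log|p(\lambda)|\le N\,C(\mathcal E(p)/N)\qquad\text{whenever }\deg p\le N.\tag{5}$$

**Theorem 4 (Water-Filling).** For $c>0$, let $\phi_c$ be the largest subharmonic function on $(\mathbb C\cup\{\infty\})\setminus S$ such that $\phi_c\le U$ and $\phi_c(w)\le c\log|w-\lambda|+O(1)$ near $\lambda$. For $P>0$,
$$C(P)=\inf_{c>0}\frac{P-\phi_c(\infty)}c.$$
Moreover, $C(P)$ is the supremum of $n^{-1}\log|p(\lambda)|$ over integers $n\ge1$ and filters $p$ with $\deg p\le n$, $\mathcal E(p)\le nP$, and all zeros in $\{\operatorname{Re}w<\lambda\}$.

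*Proof.* See Appendix D.

In the language of partial balayage, mass $2\pi c$ is poured at $\lambda$ and spreads until it fills the density $\nabla^2U$, with $S$ absorbing. The wet region is $\{\phi_c<U\}$. The optimal filters are small on the dry region.

### B. Explicit Capacities

An affine change of $R$, with the corresponding change of units, maps any nondegenerate interval $S$ to $[-2,2]$.

**Theorem 5 (Values of the Capacity).**

(a) For every bulk, $C(P)\le\frac12\log(1+P/U(\lambda))$, with equality if $\mu$ is a point mass. As $P\to\infty$, $C(P)\to g_S(\lambda)$, read as infinity if $S$ is finite.

(b) Let $S=[-2,2]$, $\Delta\le1/4$ and $I_{3/2}=\int(\lambda-x)^{-3/2}d\mu(x)$. Up to absolute constants,
$$\sqrt\Delta\,\min\Big\{1,\frac P{I_{3/2}\log(1/\Delta)}\Big\}\lesssim C(P)\lesssim\sqrt\Delta\,\min\Big\{1,\frac P{I_{3/2}}\Big\}.$$

(c) Let $d\mu=\varphi(x)\sqrt{4-x^2}\,dx/2\pi$, where $\varphi$ is fixed, continuous and positive on $[-2,2]$. As $\Delta\to0$ and $P\to\infty$ at any relative speed,
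$$C(P)=(1+o(1))\,\sqrt\Delta\,\Big(1+\frac{\varphi(2)\log^2(1/\Delta)}{4\pi^2P}\Big)^{-1}.$$

*Proof.* See Appendix E.

Part (c) covers the Marchenko–Pastur law with more samples than dimensions.

### C. Comparison with Descent and with Fixed Power

With constant parameters, the linearized gradient, power and heavy-ball methods have the form
$$v_{n+1}=\alpha y_n+\gamma v_n-\beta v_{n-1},\qquad\alpha>0,\quad0\le\beta<1.$$
Put $a(x)=\alpha x+\gamma$. Stability on $S$ and growth at $\lambda$ mean that $|a(x)|<1+\beta<a(\lambda)$ for $x\in S$. The stationary bulk power is
$$P=\int\frac{\alpha^2(1+\beta)\,d\mu(x)}{(1-\beta)((1+\beta)^2-a(x)^2)}\ge\frac{\alpha m_d}{2(1-\beta)}.$$
The growth factor $r>1$ satisfies $(r-1)(1-\beta/r)=a(\lambda)-1-\beta\le\alpha\Delta$. Hence $\log r\le2P\Delta/m_d$.

For the bulks in Theorem 5(c), $I_{3/2}$ has order $\log(1/\Delta)$. By part (b), at any fixed power the optimal scheme is faster than these recursions by a factor at least of order $\Delta^{-1/2}/\log^2(1/\Delta)$.

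The optimal scheme runs at average power about $(E-V/\varepsilon)/N$ while escaping. It then spends its savings on $d$ probes, in proportion to $\sqrt{m_i}$.

To see the benefit, let $d=1$ and cap the energy of every round at $\bar P$. By Theorem 1, the first $(1-\delta)\log D/(2C(\bar P))$ rounds contribute $o(1)$ to $E_1$, for any fixed $\delta>0$. Theorem 2 then forces
$$N\ge(1-o(1))\Big[\frac{\log D}{2C(\bar P)}+\frac V{\bar P\varepsilon}\Big].$$
If the two terms are comparable and $C$ is strictly concave, as for a flat bulk, Theorem 3 with $E=N\bar P$ gives a strictly smaller leading constant.

## V. Concluding Remarks

The latency of analog over-the-air PCA is governed by one concave function of the power, determined by the bulk spectrum and the weakest principal eigenvalue. The result is asymptotic in the dimension and concerns the linear transmission model (1). Coded transmission, truncation noise, repeated outliers and schemes that learn the spectrum online are not covered.

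## VI. Appendix

The server can subtract a multiple of $v$ from $y$, so we assume $0\in S$ and hence $\lambda>0$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, using the Euclidean or Frobenius norm for vector or matrix values.

### A. Two Lemmas

**Lemma 1.** Every scheme can be replaced, without changing the joint law of $(E_0,\dots,E_d,O^TW)$, by one of the following form. It draws independent $\mathcal N(0,I/D)$ *seeds*, one per probe and output column. Each probe and output column is a linear combination, with random coefficients, of seeds and of responses from earlier rounds.

*Proof.* Simulate the given scheme while maintaining an orthogonal matrix $Q$. Let $\mathcal V$ be the span of all actual probes chosen and responses received so far. When the simulated scheme chooses $v'$, draw a new seed. Multiply $Q$ on the left by an orthogonal map that fixes $\mathcal V$ pointwise and makes the $\mathcal V^\perp$-component of $Qv'$ parallel to that of the seed. Use the probe $v=Qv'$. At the end of the round, return each response as $y'=Q^Ty$. Treat output columns as probes without responses. The linear form follows by induction.

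Updates preserve $v=Qv'$ and $y=Qy'$ for all earlier vectors. By Bayes' rule and Haar invariance, given the simulator's whole history, $O'=Q^TO$ has density proportional to
$$\exp\Big(-\frac D2\sum\|y'-O'\Lambda O'^Tv'\|^2\Big),$$
where the sum runs over answered probes. This is the posterior in the original experiment. Each round of simulated responses therefore has the correct conditional law, and the simulated transcript together with the final $O'$ has the original joint law. ∎

Pad each round to $M$ probes. Collect the $u_j$-coordinates of the probes, responses, noises and seeds in vectors $\mathbf v_j,\mathbf y_j,\mathbf z_j,\mathbf g_j$. The vectors $\xi_j=(\mathbf z_j,\mathbf g_j)$ are independent $\mathcal N(0,I/D)$, of length $D^{o(1)}$.

Lemma 1 gives random real matrices $H,B$, the same for all $j$, with $\mathbf v_j=H\mathbf y_j+B\mathbf g_j$. Causality gives $H^N=0$. Define the matrix polynomials
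$$G(x)=(I-xH)^{-1},\qquad J(x)=G(x)H,\qquad T(x)=G(x)[H,B].$$
Then $G=I+xJ$. Since $\mathbf y_j=\ell_j\mathbf v_j+\mathbf z_j$, we have $\mathbf v_j=T(\ell_j)\xi_j$.

Any vector $w$ in the output subspace has coordinates
$$w_j=\alpha^T\mathbf y_j+\alpha'^T\mathbf g_j=q(\ell_j)^T\xi_j,\qquad q(x)^T=x\alpha^TT(x)+[\alpha^T,\alpha'^T],$$
for some $\alpha,\alpha'$. Here $\deg q\le N$, and the first block of $q(x)^T$ is $\alpha^TG(x)$. The resolvent identity $T(\ell)-T(x)=(\ell-x)J(x)T(\ell)$ gives
$$q(\ell)^T-q(x)^T=(\ell-x)\,\alpha^TG(x)\,T(\ell).$$
Consequently, for $i\le d$ and $x\in S$,
$$|w_i|\le\|q(x)\|\big(\|\xi_i\|+(\ell_i-x)\sqrt{E_i}\big).\tag{6}$$

**Lemma 2.** Let $N=\Theta(\log D)$. Polynomials of degree at most $N+1$ satisfy
$$\max_{S_D}\|q\|\le N^{O(1)}\|q\|_\mu.\tag{7}$$
With probability tending to one, $\|\xi_i\|\le D^{-1/2+o(1)}$ for $i\le d$, and simultaneously for all such vector polynomials $q,\tilde q$,
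$$\Big|\sum_{j>d}(q(\ell_j)^T\xi_j)(\tilde q(\ell_j)^T\xi_j)-\int q^T\tilde q\,d\mu\Big|\le o(1)\|q\|_\mu\|\tilde q\|_\mu.\tag{8}$$

*Proof.* For a scalar polynomial $f$, Markov's inequality gives $\max|f'|=O(N^2)\max|f|$ on each interval of $S_D$. Thus $|f|$ exceeds half its maximum there on a set of $\mu$-measure at least $N^{-O(1)}$. Isolated points of $S$ are atoms. This proves (7), entry by entry. Integration by parts on each interval then gives
$$\Big|\int f\tilde f\,d(\mu_D-\mu)\Big|\le N^{O(1)}D^{-c_0}\|f\|_\mu\|\tilde f\|_\mu.$$

Let $\pi(x)$ list an $L^2(\mu)$-orthonormal basis of these scalar polynomials, and put $a_j=\pi(\ell_j)\otimes\xi_j$. The matrix $\sum_{j>d}a_ja_j^T$ has expectation $I+o(1)$ in operator norm. Its variance in Frobenius norm is at most $\sum_j\mathbb E\|a_j\|^4\le D^{-1+o(1)}$, by (7). Chebyshev's inequality gives (8). The bound on $\|\xi_i\|$ follows from $\mathbb E\|\xi_i\|^2=D^{-1+o(1)}$. ∎

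Because (8) is uniform, it applies to coefficients chosen adaptively.

### B. Proofs of Theorems 1 and 2

Work on the event of Lemma 2. Applying (8) to each row of $T$ gives
$$\|J\|_\mu^2\le\|T\|_\mu^2\le(1+o(1))E_0.$$
By (7), both $\|T(0)\|$ and $A_0=\max_{x\in S}(1+|x|)\|G(x)\|$ are at most $N^{O(1)}$.

*Step 1: Extracting a filter.* Let $a,b$ be leading right and left singular vectors of $G(\ell_d)$, scaled to norm $1/(2A_0)$. Put
$$p(w)=w\,b^TG(w)a.$$
Then $\deg p\le N$, $\max_S|p|\le1/4$, and $\|G(\ell_d)\|\le N^{O(1)}|p(\ell_d)|$.

For $|\zeta|=1$, let $H_\zeta=H+\zeta ab^T$. Since $H$ is nilpotent,
$$\det(I-wH_\zeta)=1-\zeta p(w).$$
For $x\in S$, the nonzero eigenvalues of $J_\zeta(x)=(I-xH_\zeta)^{-1}H_\zeta$ are therefore $1/(w-x)$, where $w$ runs over the roots of $p(w)=\bar\zeta$. The Sherman–Morrison formula gives
$$J_\zeta(x)-J(x)=\frac{\zeta\,G(x)ab^TG(x)}{1-\zeta p(x)},$$
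which has Frobenius norm at most one.

Schur's inequality bounds the sum of squared moduli of the eigenvalues by the squared Frobenius norm. Hence
$$\sum_{p(w)=\bar\zeta}|w-x|^{-2}\le(\|J(x)\|_F+1)^2.$$
Averaging over $x\sim\mu$ and over $\zeta$, and using (4),
$$\mathcal E(p)\le(\|J\|_\mu+1)^2\le E_0+o(\log D).\tag{9}$$

*Step 2: Passing from $\ell_d$ to $\lambda$.* Put $\delta=D^{-c_0}$. Move every zero of $p$ within $\sqrt\delta$ of $\lambda$ to $\lambda+2\sqrt\delta$, and halve the leading coefficient. The resulting polynomial $\tilde p$ is real. Compare linear factors and use $N\delta^{1/4}\to0$. This shows that $|\tilde p(\lambda)|\ge|p(\ell_d)|/3$, and that $|\tilde p(w)|\le|p(w)|$ whenever $|w-\lambda|\ge\delta^{1/4}$.

On a fixed neighbourhood of $\lambda$, $\nabla^2U$ is bounded above and below by positive constants. The submean inequality thus gives $\log^+|p|=O(\mathcal E(p))$ near $\lambda$. By the maximum principle, the same bound holds for $\log^+|\tilde p|$ in the excluded disc. Its area tends to zero, so $\mathcal E(\tilde p)\le(1+o(1))\mathcal E(p)$.

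*Step 3: Theorem 1.* By (5), (9) and uniform continuity of $C$ on bounded sets,
$$\|G(\ell_d)\|\le D^{o(1)}\exp(N\,C(E_0/N)).$$
Since $\sqrt{E_d}=\|G(\ell_d)T(0)\xi_d\|$, this bounds $E_d$ as claimed. For a unit vector in the output subspace, (8) and (7) give $\|q(0)\|\le N^{O(1)}$. Inequality (6) at $x=0$ then bounds $\|W^Tu_d\|$. ∎

*Step 4: Theorem 2.* We have $F(W)-F^\star\ge(\ell_d-\ell_{d+1})\sum_{j>d}\|W^Tu_j\|^2$. On success, the output subspace is therefore the column space of $\binom IX$ in the eigenbasis, with $\|X\|_F^2=O(\varepsilon)$. Expanding its projector gives
$$F(W)-F^\star=\sum_{i\le d<j}(\ell_i-\ell_j)X_{ji}^2+O(\|X\|_F^4).\tag{10}$$

Let $q$ represent column $i$, for which $w_i=1$. By (8) and (7), $\max_S\|q\|\cdot\|\xi_i\|=o(1)$. Hence (6) gives, uniformly on $S$,
$$\|q(x)\|^2\ge\frac{1-o(1)}{(\lambda_i-x)^2E_i}.$$
Applying (8) to $q$ and $(\ell_i-x)q$,
$$\sum_{j>d}(\ell_i-\ell_j)X_{ji}^2=(1+o(1))\int(\lambda_i-x)\|q\|^2d\mu\ge(1-o(1))\frac{m_i}{E_i}.$$
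Summing over $i$ proves the first claim. The second follows from Cauchy–Schwarz. ∎

### C. Proof of Theorem 3

*Converse.* Outside an event of vanishing probability, success implies $E_d\ge1$ and $E_0/N\le P+o(1)$, by Theorem 2. This contradicts Theorem 1 when $2\theta C(P)<1$.

*Achievability.* Choose $0<P'<P$ and $\gamma<C(P')$ with $2\theta\gamma>1$. Theorem 4 provides $n$ and a filter $p$ with
$$\deg p\le n,\qquad\mathcal E(p)\le nP',\qquad\log|p(\lambda)|>n\gamma.$$
Its zeros lie to the left of $\lambda$, so $|p|$ increases on $[\lambda,\infty)$. After multiplying $p$ by a constant slightly below one, no critical value has modulus one. Below, $k$ is a large constant fixed before $D\to\infty$, and $O_{\mathbb P}$ denotes order in probability.

*Step 1: A causal realization of the filter.* Let $w_l$ be the roots of $p^k=1$. They are simple and lie on the fixed curve $\{|p|=1\}$, which avoids $S$. With $\pi_0=1-p(0)^k$, partial fractions give
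$$\frac{\pi_0}{1-p(x)^k}=1+x\sum_l\frac{\gamma_l}{1-x/w_l},\qquad\gamma_l=\frac{\pi_0}{w_l^2\,(p^k)'(w_l)}.\tag{11}$$
Since $|(p^k)'(w_l)|=k|p'(w_l)|$, we have $\sum_l|\gamma_l|=O(1)$ uniformly in $k$.

Choose an orthonormal basis $(e_l)$ of $\mathbb C^{k\deg p}$ that complex conjugation permutes in the same way as the roots. Put
$$H_1=\sum_lw_l^{-1}e_le_l^*,\qquad a=\sum_l|\gamma_l|^{1/2}e_l,\qquad b=\sum_l\bar\gamma_l|\gamma_l|^{-1/2}e_l.$$
These are real, $H_1$ is normal, and $\|a\|,\|b\|=O(1)$. Set $H=H_1-ab^T$. Define $G,J$ from $H$, and $G_1,J_1$ from $H_1$, as in Appendix A.

The right side of (11) equals $1+xb^TG_1(x)a$, and $\det(I-xH_1)=(1-p(x)^k)/\pi_0$. Thus $\det(I-xH)\equiv1$, so $H$ is nilpotent. After a real orthogonal change of basis it is strictly lower triangular.

Given an input $w\in\mathbb R^D$, send the probes
$$v_t=a_tw+\sum_{s<t}H_{ts}y_s,\qquad t=1,\dots,k\deg p,$$
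and output $\sum_tb_ty_t$. In an eigendirection $j$ with eigenvalue $x$, the probes are $G(x)aw_j+J(x)\mathbf z_j$. The output is $f(x)w_j+b^TG(x)\mathbf z_j$, where Sherman–Morrison gives
$$f(x)=xb^TG(x)a=\frac{p(x)^k-p(0)^k}{\pi_0},\qquad J-J_1=-\frac{1-p^k}{\pi_0}\,G_1ab^TG_1.$$

On a fixed neighbourhood of $S$, $f\to0$ as $k\to\infty$, and $\|G_1\|$, $\|G\|$ and $\|J-J_1\|_F$ are bounded uniformly in $k$. By normality, $\|J_1\|_\mu^2=\sum_lU(w_l)$. This is $k$ times a Riemann sum for (4). Therefore
$$\|J\|_\mu^2=k\mathcal E(p)+o(k).\tag{12}$$

*Step 2: Escape.* Put $\rho=|f(\lambda)|$. For large $k$, we have $\rho\ge e^{kn\gamma}$ and $|f(\lambda_i)|\ge\rho$ for all $i\le d$. Let $h$ be the polynomial of degree below $d$ with $h(\lambda_i)f(\lambda_i)=\rho$. Its coefficients are bounded uniformly in $k$.

A *block* consists of Step 1 followed by $h(R)$, evaluated by Horner's rule with $d-1$ further probes. Start from $w\sim\mathcal N(0,I/D)$ and run $\lfloor\log D/(2\log\rho)\rfloor$ blocks in succession. The eigencoordinates evolve independently and remain centered Gaussian.

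For large $k$, a block multiplies each bulk coordinate by a factor of modulus at most $1/2$ and adds variance $O(1/D)$, uniformly in $k$. Bulk variances thus stay $O(1/D)$. By (12), the expected bulk energy per block is at most $knP'+o(k)$. The total bulk energy is a sum of independent nonnegative Gaussian quadratic forms, each of mean $O(\log D/D)$, so its variance tends to zero.

Each outlier coordinate is multiplied by $\rho(1+O_k(D^{-c_0}))$ per block and receives variance $O_k(1/D)$. After $t$ blocks its variance is $\Theta_k(\rho^{2t}/D)$. The total energy in these directions is therefore $O_{\mathbb P}(1)$. The final vector satisfies
$$\|w\|=O_{\mathbb P}(1),\qquad1/|\langle u_i,w\rangle|=O_{\mathbb P}(1)\quad(i\le d).$$
For large $k$, this phase uses at most $N-\Omega(\log D)$ rounds. With probability tending to one it uses energy at most $P'N$.

*Step 3: Refinement.* Fix $i\le d$ and put $A=\lambda_iI-R$. A product *at gain $s$* probes $s\mathbf c$ and divides the response by $s$. It costs $s^2\|\mathbf c\|^2$ and has error $z/s$. Consider the iteration
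$$\mathbf c\leftarrow\mathbf c-\alpha A(A\mathbf c-r),\tag{13}$$
with a small fixed $\alpha>0$ and both products at gain $s\ge1$.

On $u_i^\perp$, the matrix $I-\alpha A^2$ contracts by a fixed factor. After $O(\log(1/\varepsilon))$ steps from $\mathbf c_0$, the component of $\mathbf c$ in $u_i^\perp$ is
$$A^{-1}r^\perp+O_{\mathbb P}\big(1/s+\varepsilon\|\mathbf c_0\|+\varepsilon\|r\|\big).$$
For inputs of norm $O_{\mathbb P}(1)$, the $u_i$-coordinate changes by only $O_{\mathbb P}(D^{-\Omega(1)})$, since $\|Au_i\|\le D^{-c_0}$.

Fix a small $\delta>0$, put $\bar E_i=(1+\delta)\sqrt{m_iV}/\varepsilon$, and proceed as follows.

1. Run (13) from $w$ with $r=0$ and $s=\varepsilon^{-1/3}$. Normalize the result to get $w'=\pm u_i+O_{\mathbb P}(\varepsilon^{1/3})$.
2. Use one probe of energy $\bar E_i$ to get $r=-Aw'+z/\sqrt{\bar E_i}$. Its norm is $O_{\mathbb P}(\varepsilon^{1/3})$.
3. Run (13) from zero with this $r$ and $s=\varepsilon^{-2/3}$. Return $w'+\mathbf c$.

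The returned vector has $u_i$-coordinate $\pm1+o_{\mathbb P}(1)$. Its orthogonal component is $A^{-1}z^\perp/\sqrt{\bar E_i}+O_{\mathbb P}(\varepsilon^{2/3})$. Let $W$ be an orthonormal basis of the span of the $d$ returned vectors. By (10) and the law of large numbers,
$$F(W)-F^\star=\sum_i\frac{m_i}{\bar E_i}+o_{\mathbb P}(\varepsilon)=\frac\varepsilon{1+\delta}+o_{\mathbb P}(\varepsilon).$$

Refinement takes $O(\log\log D)$ rounds and energy $(1+\delta)V/\varepsilon+O_{\mathbb P}(\varepsilon^{-2/3}\log(1/\varepsilon))$. For small $\delta$, both budgets are met with probability tending to one. Aborting before any overrun gives an $(N,E)$-scheme. ∎

### D. Proof of Theorem 4

We use two standard facts.

**(F1)** For admissible $\Gamma$, the Fekete polynomials $q_k$ have degree $k$ and zeros in $\Gamma$. They satisfy $k^{-1}\log(|q_k|/\max_\Gamma|q_k|)\le g_\Gamma$, and the left side converges to $g_\Gamma$ outside $\Gamma$ [16, Sec. 5.5].

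**(F2)** For a continuous function on the closure of a bounded regular domain, the largest subharmonic minorant is continuous on the closure. It equals the function on the boundary and is harmonic where it is strictly smaller [17, Chs. 3 and 9].

Let $C^-(P)$ be the supremum over filters in the theorem. It is nonnegative and nondecreasing, and $C^-\le C$ by (5). Taking products of powers of filters, and using $\mathcal E(p_1p_2)\le\mathcal E(p_1)+\mathcal E(p_2)$, shows that $C^-$ is concave.

If an admissible $\Gamma$ lies in $\{\operatorname{Re}w<\lambda\}$, apply (F1) and (3) to the filters $q_k(w)\overline{q_k(\bar w)}/(2\max_\Gamma|q_k|^2)$. This gives
$$C^-(\mathcal P(\Gamma))\ge g_\Gamma(\lambda).\tag{14}$$

*Existence.* Fix $c$. Call a subharmonic function satisfying the two bounds in the theorem a competitor. One example is $c\int\log|(w-\lambda)/(w-x)|\,d\mu(x)$ minus a large constant.

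For large $k$, let $X_k$ be the sphere minus the closed $1/k$-neighbourhood of $S$. It is a Möbius image of a bounded regular domain. Let $\mathcal G_k$ be its Green function with pole $\lambda$. Apply (F2) to $U+c\mathcal G_k$, truncated at a level above its boundary maximum. By the maximum principle, the truncation does not affect the minorant.

Subtracting $c\mathcal G_k$ gives the largest competitor $\phi^{(k)}$ on $X_k$. It equals $U$ on $\partial X_k$, and $\nabla^2\phi^{(k)}=2\pi c\,\delta_\lambda$ on the open set $\{\phi^{(k)}<U\}$. These functions decrease with $k$ and dominate every global competitor. Their limit is therefore $\phi=\phi_c$.

*Upper bound.* For admissible $\Gamma$, the Poisson–Jensen formula gives $\phi(\infty)\le\mathcal P(\Gamma)-c\,g_\Gamma(\lambda)$. Since $\phi(\infty)\le U(\infty)=0$, it follows that
$$cC(P)\le P-\phi(\infty).\tag{15}$$

*Reflection.* Suppose $\phi(\infty)<0$. Use the coordinate $\zeta=1/(w-\lambda)$, in which $S$ becomes a subset $S'$ of the negative axis and
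$$\nabla_\zeta^2U=4\int|1+(\lambda-x)\zeta|^{-4}d\mu(x).$$
Let $\Pi$ be an open half-plane containing $S'$. Let $*$ denote composition with the reflection across its boundary. Each point of $\Pi$ is closer than its mirror image to every point of $S'$, so $U-U^*$ is subharmonic on $\Pi\setminus S'$.

Hence $\psi=\phi^*+U-U^*$ is subharmonic there. It is at most $U$, equals $\phi$ on $\partial\Pi$, and obeys the required logarithmic bound as $\zeta\to\infty$. Replacing $\phi$ by $\max(\phi,\psi)$ on $\Pi$ therefore gives a competitor. Maximality forces $\psi\le\phi$, that is,
$$(U-\phi)^*\ge U-\phi\quad\text{on }\Pi\setminus S'.$$
We have $U-\phi>0$ at $\zeta=0$. Reflecting first in vertical lines and then in horizontal lines extends this to $\operatorname{Re}\zeta\ge0$. Thus $\phi<U$ on the compact subset $\{\operatorname{Re}w\ge\lambda\}\cup\{\infty\}$ of the sphere.

*Attainment.* For large $k$, this compact set lies in one component of $\{\phi^{(k)}<U\}$, because those open sets increase to $\{\phi<U\}$. The complement $\Gamma_k$ of that component is admissible and lies in $\{\operatorname{Re}w<\lambda\}$. On its boundary $\phi^{(k)}=U$, so Poisson–Jensen gives
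$$\phi^{(k)}(\infty)=\mathcal P(\Gamma_k)-c\,g_{\Gamma_k}(\lambda).$$
By (14), $\sup_{P'>0}(cC^-(P')-P')\ge-\phi_c(\infty)$. This also holds trivially if $\phi_c(\infty)=0$. Since $C^-$ is concave and nondecreasing,
$$C^-(P)=\inf_{c>0}\frac{P+\sup_{P'>0}(cC^-(P')-P')}c\ge\inf_{c>0}\frac{P-\phi_c(\infty)}c\ge C(P),$$
where the last step is (15). Equality holds throughout because $C^-\le C$. ∎

### E. Proof of Theorem 5

*Part (a).* For $x\in S$, $g_\Gamma$ vanishes near $x$, so $\int(x-w)^{-1}d\omega_\Gamma(w)=0$. Jensen's inequality gives
$$2g_\Gamma(\lambda)=\int\log\Big|1+\frac{\lambda-x}{x-w}\Big|^2d\omega_\Gamma\le\log\Big(1+(\lambda-x)^2\int\frac{d\omega_\Gamma}{|w-x|^2}\Big).$$
Rearranging and integrating over $x$ yields $\mathcal P(\Gamma)\ge U(\lambda)(e^{2g_\Gamma(\lambda)}-1)$. Concavity of the logarithm handles the factor $t$ in (2).

For $\mu=\delta_0$, take the disc with center $-a$ and radius $\sqrt{a(a+\lambda)}$, where $a=1/(P\lambda)$. Its power is $P$, and $g_\Gamma(\lambda)=\frac12\log(1+P\lambda^2)$. Finally, $g_\Gamma\le g_S$ always holds, and the Green functions of shrinking neighbourhoods of $S$ increase to $g_S$.

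*Part (b), upper bound.* First, $C\le g_S(\lambda)\le\sqrt\Delta$. Next fix $x\in S$, and put $\rho=\lambda-x$ and $r=\min(\rho,4)$. In the disc $|w-2|<r$ slit along $S$, the circle has harmonic measure $\frac4\pi\arctan\sqrt{\Delta/r}$ from $\lambda$. Some $w_0$ on the circle therefore has $g_\Gamma(w_0)\gtrsim g_\Gamma(\lambda)\sqrt{\rho/\Delta}$. If $r=\Delta$, take $w_0=\lambda$.

On the disc $|w-w_0|\le\rho$ we have $|w-x|\le3\rho$. The submean inequality gives
$$\int g_\Gamma(w)|w-x|^{-4}dA\gtrsim g_\Gamma(\lambda)\,\Delta^{-1/2}\rho^{-3/2}.$$
Integrate over $x$ and use (3).

*Part (b), lower bound.* We use a contour with corners, as in [9]. Put
$$m(w)=\frac{w-2-\Delta/2}{w+4},\qquad\alpha=\frac1{\log(1/\Delta)},\qquad\gamma=\frac\pi{2(\pi-\alpha)}.$$
Let $\Gamma$ be the closed lens $\{|\arg m|\ge\pi-\alpha\}$. The map $m^\gamma$ takes its exterior onto the right half-plane and infinity to $1$. Hence $g_\Gamma(\lambda)\ge m(\lambda)^\gamma\gtrsim\sqrt\Delta$. Under $\omega_\Gamma$, the variable $y=|m|$ has density at most $y^{\gamma-1}$.

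For $x\in S$, put $r=-m(x)\asymp\lambda-x$. The identity $w-x=(x+4)(m+r)/(1-m)$ gives
$$\int\frac{d\omega_\Gamma}{|w-x|^2}\lesssim1+\int_0^\infty\frac{y^{\gamma-1}\,dy}{(y-r\cos\alpha)^2+r^2\sin^2\alpha}\lesssim\frac{r^{-3/2}}\alpha.$$
Thus $\mathcal P(\Gamma)\lesssim I_{3/2}/\alpha$. Take $t=\min(1,P/\mathcal P(\Gamma))$ in (2).

*Part (c), coordinates.* The map $s=\sqrt{(w-2)/(w+2)}$ sends the exterior of $S$ onto the right half-plane. It sends infinity to $1$ and $\lambda$ to $\eta\sim\sqrt\Delta/2$. Put $L=\log(1/\eta)$ and $\kappa=\varphi(2)$.

The semicircle law has Stieltjes transform $(1-s)/(1+s)$. Taking imaginary parts shows that its function $U$ equals $|1-s|^2/(4\operatorname{Re}s)$. This diverges as $s\to0$, while the contribution of $x$ away from $2$ stays bounded. For our $\mu$ it follows that
$$U=O\Big(\frac{|1-s|^2}{\operatorname{Re}s}\Big)\ \text{everywhere},\qquad U\sim\frac\kappa{4\operatorname{Re}s}\ \text{as }s\to0.\tag{16}$$

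With $\beta=\pi^2P/(\kappa L)$, the claim is $C(P)\sim2\eta\beta/(\beta+L)$. We may assume $P\le L^{5/2}$. Larger $P$ are covered by monotonicity and $C\le g_S(\lambda)\sim2\eta$.

*Part (c), upper bound.* Put $\tau=\eta L^6$, $b=\beta-\log\tau\sim\beta+L$, and $z(s)=\log(s+\tau)-\beta$. Define
$$h(s)=\operatorname{Re}\frac{b^2-z(s)^2}s,\qquad\mathcal G(s)=\log\Big|\frac{s+\eta}{s-\eta}\Big|,\qquad\Phi=h-\frac{b^2}{2\eta}\mathcal G.$$
The function $h$ is harmonic on the right half-plane, and $b\le L^2$ eventually.

If $|s|\le\eta L^3$, then $z(0)=-b$ gives $\Phi\le h=O(b/\tau)=o(1)/\operatorname{Re}s$.

If $|s|\ge\eta L^3$, the inequality $\mathcal G\ge2\eta\operatorname{Re}s/(|s|^2+\eta^2)$ gives
$$\Phi\le-\operatorname{Re}(z^2/s)+L^{-2}/|s|.$$
Completing the square in $\operatorname{Re}z$ shows that
$$-\operatorname{Re}(z^2/s)\le\frac{(\operatorname{Im}z)^2}{\operatorname{Re}s}\le\frac{\pi^2}{4\operatorname{Re}s}.$$
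Also $-\operatorname{Re}(z^2/s)\le(\pi^2/4+\pi|\operatorname{Re}z|)/|s|$, which is $O(1+\beta)$ outside any fixed neighbourhood of zero. Together with (16), these bounds show that for each $\delta>0$, throughout the half-plane,
$$\Phi\le(1+\delta)\pi^2U/\kappa+O_\delta(1+\beta).$$

Integrate this against $\omega_\Gamma$. We have $\int h\,d\omega_\Gamma=h(1)=b^2-\beta^2+o(1)$. We also have $\int\mathcal G\,d\omega_\Gamma=\mathcal G(1)-g_\Gamma(\lambda)$, where $\mathcal G(1)=2\eta+O(\eta^3)$. Multiplying by $t$ and taking the supremum in (2),
$$\frac{b^2}{2\eta}C(P)\le\beta^2+(1+\delta)\beta L+O_\delta(1+\beta).$$
The last term is $o(\beta L)$ because $P,L\to\infty$. Letting $\delta\to0$ gives the upper bound.

*Part (c), lower bound.* By concavity, $C(P)\ge PL^{-3/2}C(L^{3/2})$ for $P\le L^{3/2}$. The claimed formula is asymptotically linear in $P$ on that range, so we may assume $P\ge L^{3/2}$. Put $\beta'=(1-\delta)\beta$, which tends to infinity, and
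$$s(t)=t\,\frac{\beta'+\log(1+1/t)}{\beta'+\log2},\qquad\operatorname{Re}t>0.$$
Its derivative has positive real part, so it is univalent. Also $s(1)=1$, and
$$(\beta'+\log2)\operatorname{Re}s\ge\beta'\operatorname{Re}t+|\operatorname{Im}t|\,|\arg(1+1/t)|.\tag{17}$$

Let the exterior of $\Gamma$ be the image of the disc with diameter $[t_0,L]$, where $t_0=\eta/L^2$. The map $t\mapsto(t-t_0)/(1-t/L)$ sends this disc onto the right half-plane. The solution of $s(t_*)=\eta$ satisfies $t_*\sim\eta\beta'/(\beta'+L)\gg t_0$. Hence $g_\Gamma(\lambda)\sim2t_*$.

Parametrize the boundary by $t=(t_0+iy)/(1+iy/L)$. The density of $y$ under $\omega_\Gamma$ is at most $(1+o(1))/\pi$. Fix a small $r_0>0$, and use (16) and (17) to bound $\mathcal P(\Gamma)$ in three parts.

- For $|y|\le Lt_0$, we have $\operatorname{Re}s\ge t_0/2$. The contribution is $O(L)$.
- For $|y|\ge r_0$, we have $|1-s|=O_{r_0}(|t|)$ and $\operatorname{Re}s\ge|t|^2/(2L)$. The contribution is $O_{r_0}(L)$.
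- In between, $t=iy(1+O(1/L))$, so $\operatorname{Re}s\ge(1-O(r_0)-o(1))\pi|y|/(2\beta')$. For small $r_0$ and large $L$, the contribution is at most $(1+\delta)\kappa\beta'L/\pi^2=(1-\delta^2)P$.

Since $L=o(P)$, eventually $\mathcal P(\Gamma)\le P$. Thus $C(P)\ge(2-o(1))\eta\beta'/(\beta'+L)$. Letting $\delta\to0$ completes the proof. ∎

## References

[1] Z. Zhang, G. Zhu, R. Wang, V. K. N. Lau, and K. Huang, "Turning channel noise into an accelerator for over-the-air principal component analysis," *IEEE Trans. Wireless Commun.*, 2022; arXiv:2104.10095.

[2] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[3] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[4] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

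[5] A. Bakshi and S. Narayanan, "Krylov methods are (nearly) optimal for low-rank approximation," *FOCS*, 2023.

[6] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[7] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," arXiv:2209.11920, 2022.

[8] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059, 2021.

[9] D. Yarotsky, "Corner gradient descent," preprint, 2025.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[11] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

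[12] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, 1998.

[13] C. W. Barnes, "Roundoff noise and overflow in normal digital filters," *IEEE Trans. Circuits Syst.*, 1979.

[14] B. Gustafsson and M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Analysis*, 1994.

[15] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Related Fields*, 2016.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[17] J. Heinonen, T. Kilpeläinen, and O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford Univ. Press, 1993.
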